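\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\def\true{\mathsf{true}}
\def\nat{\mathrm{nat}}
\def\lex{\mathrm{lex}}
\def\res{\mathrm{res}}
\def\full{\mathrm{full}}
\def\sev{\mathrm{sev}}
\def\psev{\mathrm{psev}}
\def\msev{\mathrm{msev}}
\def\dsev{\mathrm{dsev}}
\def\vrad{\mathrm{vrad}}
\def\rad{\mathrm{rad}}
\DeclareMathOperator{\imin}{imin}
\DeclareMathOperator{\imax}{imax}

\title{Iterated belief revision: plasticity in the limit\\
and a rearrangement theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Liberatore proved that seven of ten iterated revision mechanisms can learn
every doxastic state over a finite alphabet, and that none of the ten turns
every state into every other. This article determines what remains of these
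results over a countably infinite alphabet. The initial state depends on
finitely many variables, and the target is approached in the limit: each
conditional belief must eventually settle on its target value. Only very
radical, deep severe and moderate severe revision remain learnable. They
converge to every target, total ignorance included. The other seven all miss a
comeager set of targets, which includes the order by number of true variables.
Severe revision is among them, although it is plastic over finite alphabets.
All combinations of the ten mechanisms are classified as well. The three that
remain obey an analogue of Riemann's rearrangement theorem, and so does the
operator of Darwiche and Pearl. Every target is the limit of some ordering of
one fixed set of sentences, the clauses of at most $d$ literals, each received
exactly once. The least such $d$ is three for very radical and deep severe
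revision, and two for moderate severe and Darwiche--Pearl revision.
\end{abstract}

\section{Introduction}
\label{section-introduction}

Reaching a state of beliefs is not the same as settling on it. The difference
is invisible when there are finitely many things to have an opinion about: a
sequence of revisions arrives at the target and stops. It shows when the topics
never run out.

A naturalist surveys a valley. Each species may or may not live there, and new
species keep being described. She believes that there are otters. Should there
be none, she would believe that there are no trout either. Reports keep
arriving, and her survey is never complete. What she can hope for is that every
single opinion is eventually final. This does not happen if each new beetle
makes her reconsider the otters.

Liberatore~\cite{Lib25} proposed to compare revision mechanisms by their
abilities, in addition to the postulates they satisfy~\cite{AGM85,DP97}. A
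mechanism is learnable if it reaches every doxastic state from total ignorance.
It is plastic if it reaches every state but total ignorance from every state,
and fully plastic if there is no exception. Over a finite alphabet, seven of
the ten mechanisms he studied are learnable, four are plastic and none is fully
plastic. His proofs of plasticity begin by erasing nearly all beliefs. He asked
whether this is only a device of the proofs, and whether a well-motivated
revision can be fully plastic.

The naturalist cannot erase her beliefs at every new species. Her case tests
how far these results extend. Of the seven learnable mechanisms, four are not
learnable in the limit, even when used together. One of them is severe
revision, which has exactly the same abilities in~\cite{Lib25} as its moderate
and deep variants. These two variants and very radical revision improve
instead: they are fully plastic in the limit. So is the operator of Darwiche
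and Pearl~\cite{DP97}, which satisfies the standard postulates.

These four mechanisms do not even need sentences that are tailored to the
target. Let two agents start from total ignorance and receive the same
sentences, all clauses of at most three literals, each of them once. Only the
order differs. It can be chosen so that the first agent converges to total
ignorance and the second to any prescribed system of conditional beliefs.
Riemann proved that the terms of a conditionally convergent series can be
reordered to give any sum. Here the terms are sentences, and the sum is a state
of beliefs.

Infinite sequences of revisions have been studied as methods for finding the
truth~\cite{Kel99,BGS19,BCGV25,SEK26}. There, the data describe an actual
world, possibly with errors, and the beliefs should converge to that world.
Abilities pose a different problem: the sequence is chosen, and all conditional
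beliefs must converge. The answers also differ. Lexicographic revision is a
universal learner of the truth~\cite{BGS19} and produces every doxastic state
over a finite alphabet~\cite{Lib23,Lib25}, but it is not learnable in the
limit. The notion of convergence is the usual one of eventual agreement on each
formula, which Klein and Rendsvig~\cite{KR17} studied in dynamic epistemic
logic.

Section~\ref{section-revision} defines the states and the mechanisms, and
Section~\ref{section-abilities} the abilities. Section~\ref{section-results}
summarizes the results and Section~\ref{section-conclusions} discusses their
scope. The theorems and their proofs are in the appendices.

\section{Belief revision}
\label{section-revision}

The variables are $x_1,x_2,\ldots$, and $X_n$ is $\{x_1,\ldots,x_n\}$. A model
assigns a value to all variables. Formulae are finite and are identified with
their sets of models. An \emph{$n$-term} is a conjunction of one literal for
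each variable of $X_n$; the only $0$-term is $\true$. A \emph{clause} is a
non-empty disjunction of literals on distinct variables.

A \emph{doxastic state} $C=[C(0),\ldots,C(\omega)]$ is a partition of the
models into finitely many non-empty classes, each of them a formula. The most
believed models are in $C(0)$, and $\omega$ is the last index of the state at
hand. The state is \emph{over $X_n$} if its classes only depend on $X_n$. These
are the states of~\cite{Lib25}, read over a larger alphabet. Total ignorance is
the \emph{flat} state $[\true]$.

Models are compared by the indexes of their classes. For a consistent formula
$B$, the first and last indexes of the classes meeting $B$ are $\imin(B)$ and
$\imax(B)$, and $\min(B)$ is $B\cap C(\imin(B))$. Consistent formulae are
compared by their best models:
\[
B\leq_C B' \quad\mbox{if and only if}\quad \imin(B)\leq\imin(B').
\]
Strict comparison is $<_C$ and a tie is $\equiv_C$. The state holds the
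\emph{conditional belief} in $B'$ given $B$ if $\min(B)\subseteq B'$.
Comparisons and conditional beliefs determine each other: $B<_C B'$ means that
$\neg B'$ is believed given $B\vee B'$.

The \emph{projection} $C|_n$ is the state over $X_n$ that compares the
$n$-terms as $C$ does. It agrees with $C$ on all formulae over $X_n$. A system
of conditional beliefs about all variables is given by its projections.

\begin{definition}
A limit state is a sequence $\Gamma=(G_0,G_1,\ldots)$ where each $G_n$ is a
doxastic state over $X_n$ and $G_{n+1}|_n=G_n$. The doxastic states
$C_0,C_1,\ldots$ converge to $\Gamma$ if, for every $n$, the equality
$C_t|_n=G_n$ holds for all sufficiently large $t$.
\end{definition}

A limit state compares two consistent formulae as $G_n$ does, for any $n$ such
that both are over $X_n$. These are the plausibility orders that underlie the
revision of a consistent theory~\cite{Gro88}. The flat limit state has all
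$G_n$ flat. The \emph{Hamming state} sorts the $n$-terms by their number of
positive literals, the fewer the more believed. It is the order of
Dalal~\cite{Dal88} for an agent who believes all variables false.

A mechanism turns a doxastic state $C$ and a consistent formula $A$ into a
doxastic state. The ten mechanisms of~\cite{Lib25} follow; most are also in the
catalogue of Rott~\cite{Rot09}. Here $i=\imin(A)$ and $j=\imax(A)$. The union
of the classes of index at most $k$ is $C({\leq}k)$, and $Z$ is
$C(\omega)\setminus C(0)$. The list $C(0)\cap A,\ldots,C(\omega)\cap A$ is
shortened to $C\cap A$, and similarly for $C\setminus A$. Empty classes are
always deleted.
\[
\begin{array}{ll}
\mbox{natural} &
 [\min(A),\ C\setminus\min(A)]\\
\mbox{lexicographic} &
 [C\cap A,\ C\setminus A]\\
\mbox{restrained} &
 [\min(A),\ (C(0)\cap A)\setminus\min(A),\ C(0)\setminus A,\ \ldots,\\
 & \quad (C(\omega)\cap A)\setminus\min(A),\ C(\omega)\setminus A]\\
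\mbox{full meet} &
 [\min(A),\ \neg\min(A)]\\
\mbox{severe} &
 [\min(A),\ C({\leq}i)\setminus A,\ C(i+1),\ldots,C(\omega)]\\
\mbox{plain severe} &
 [\min(A),\ C({\leq}i+1)\setminus\min(A),\ C(i+2),\ldots,C(\omega)]\\
\mbox{moderate severe} &
 [C\cap A,\ C({\leq}i)\setminus A,\
  C(i+1)\setminus A,\ldots,C(\omega)\setminus A]\\
\mbox{deep severe} &
 [C\cap A,\ C({\leq}j)\setminus A,\ C(j+1),\ldots,C(\omega)]\\
\mbox{very radical} &
 [C\cap A,\ \neg A]\\
\mbox{radical} &
 [C\cap(A\setminus Z),\ \neg A\cup Z]
\end{array}
\]

The eleventh mechanism is \emph{Darwiche--Pearl revision}. A model of $C(k)$
receives the number $k-i$ if it satisfies $A$, and $k+1$ otherwise. The new
state sorts the models by these numbers. This is the operator
of~\cite{DP97} on ranking functions~\cite{Spo88}, with empty classes deleted
after each step so that it acts on the same states as the others.

The following conditions are the semantic forms of well-known
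postulates~\cite{DP97,JT07,BM06,NPP03}. The model $I$ satisfies $A$ and the
model $J$ does not.

\begin{description}
\item[(C1)] the order among the models of $A$ does not change;
\item[(C2)] the order among the models of $\neg A$ does not change;
\item[(C3)] if $I<J$ before the revision, then $I<J$ after it;
\item[(C4)] if $I\leq J$ before the revision, then $I\leq J$ after it;
\item[(P)] if $I\leq J$ before the revision, then $I<J$ after it;
\item[(R)] $I<J$ after the revision.
\end{description}

By their definitions, very radical, deep severe and moderate severe revision
satisfy (C1) and (R), and therefore (C4). Darwiche--Pearl revision satisfies
(C1)--(C4) and (P). For all four, the new first class is $\min(A)$, and
revising by $\true$ changes nothing.

\section{Abilities}
\label{section-abilities}

The first three abilities apply to a set of mechanisms. Every step of a
sequence of revisions may use any member of the set. A single mechanism is a
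set of one element.

\begin{description}

\item[fully plastic in the limit:] converging to every target from every
doxastic state

\begin{definition}
A set of mechanisms is fully plastic in the limit if, for every doxastic state
$C$ and limit state $\Gamma$, some infinite sequence of revisions applied to
$C$ produces states that converge to $\Gamma$.
\end{definition}

\item[learnable in the limit:] converging to every target from total ignorance

\begin{definition}
A set of mechanisms is learnable in the limit if the same holds for the flat
state $C=[\true]$ and every limit state $\Gamma$.
\end{definition}

\item[gradual:] changing only the opinions that have to change

a conditional belief held both at the start and at the end is never dropped in
between, and one held at neither is never adopted; the revisions may mention
further variables, about which nothing is required;

\begin{definition}
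Let $C$ and $G$ be doxastic states over $X_n$, with $n\geq1$. A gradual change
from $C$ to $G$ over $X_n$ is a finite non-empty sequence of revisions applied
to $C$ such that:
\begin{enumerate}
\item the final state has projection $G$ on $X_n$;
\item for all consistent formulae $B$ and $B'$ over $X_n$, if $B<B'$ holds in
both $C$ and $G$ then it holds in all states along the way, and the same for
$B\leq B'$.
\end{enumerate}
The change is $d$-clausal if its revisions are distinct clauses of at most $d$
literals, each containing a variable outside $X_n$. A set of mechanisms is
gradual if it has a gradual change for all $n$, $C$ and $G$.
\end{definition}

the second condition holds in particular when every state along the way has
projection $C$ or $G$;

\item[rearranging:] converging to every target by only choosing the order of
the sentences

\begin{definition}
An infinite set $S$ of consistent formulae is universal for a mechanism if, for
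every doxastic state $C$ and limit state $\Gamma$, some enumeration of all of
$S$ without repetitions, applied to $C$, produces states that converge to
$\Gamma$.
\end{definition}

the terms of a convergent series tend to zero; the counterpart for sentences is
that each possibility is excluded only finitely many times;

\begin{definition}
A set of formulae is vanishing if every consistent formula is consistent with
all but finitely many of its members.
\end{definition}

\end{description}

Every set of clauses is vanishing. Indeed, a consistent formula over $X_n$ is
consistent with every clause that has a variable outside $X_n$, and only
finitely many clauses have none.

\section{Results}
\label{section-results}

\subsection{General results}

Gradual mechanisms are fully plastic in the limit, by
Theorem~\ref{theorem-gradual}. Theorem~\ref{theorem-rearrangement} is the
rearrangement theorem. It applies to the mechanisms that satisfy (C1) and (C4),
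put $\min(A)$ first and always have $d$-clausal gradual changes. For them, a
set of consistent formulae that contains the clauses of at most $d$ literals is
universal if and only if it is vanishing.

Two lower bounds complement these results. No combination of the eleven
mechanisms is gradual without additional variables, by
Theorem~\ref{theorem-variable}. No set of literals is universal for any
mechanism satisfying (C1) and (C2), or even a weak form of them, by
Theorem~\ref{theorem-literals}.

\subsection{The abilities of the revisions}

Table~\ref{table-results} compares finite alphabets with the limit. Its last
column is the least $d$ such that the clauses of at most $d$ literals are
universal.

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|l|l|c|}
\hline
revision & finite~\cite{Lib25} & in the limit & $d$\\
\hline
plain severe, full meet, radical & not learnable & not learnable & none\\
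natural, lexicographic, restrained & learnable & not learnable & none\\
severe & plastic & not learnable & none\\
very radical, deep severe & plastic & fully plastic & 3\\
moderate severe & plastic & fully plastic & 2\\
Darwiche--Pearl & not studied & fully plastic & 2\\
\hline
\end{tabular}
\caption{The abilities over a finite alphabet and in the limit}
\label{table-results}
\end{table}

The last three rows are Theorems~\ref{theorem-vrad}, \ref{theorem-msev}
and~\ref{theorem-dp}. For very radical, deep severe and moderate severe
revision, the ordering of the clauses depends only on the mechanism and the
target. The same ordering works from every doxastic state.

The first three rows are Theorems~\ref{theorem-ties} and~\ref{theorem-levels}.
These mechanisms do not converge to the Hamming state from any doxastic state,
whatever formulae they receive. The same holds for almost every limit state in
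the sense of Baire category, by Lemma~\ref{lemma-rich}.

Theorem~\ref{theorem-combinations} settles all combinations of the ten
mechanisms of~\cite{Lib25}. For them, being gradual, fully plastic in the limit
and learnable in the limit are the same ability. A combination has it exactly
when it contains:

\begin{itemize}
\item very radical, deep severe or moderate severe revision; or
\item radical revision together with lexicographic or restrained revision.
\end{itemize}

One additional variable is then enough for a gradual change. Radical and
restrained revision are fully plastic in the limit together, though neither is
learnable in the limit alone. Lexicographic and full meet revision, the plastic
pair suggested in~\cite{Lib25}, are not learnable in the limit even together.

\section{Conclusions}
\label{section-conclusions}

Liberatore sorts revisions by two features: whether they erase unrelated
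beliefs (epiphanic), and whether they trust the new information only in the
most believed situations (contingent). Among his seven learnable mechanisms,
the first feature alone decides plasticity. Convergence depends on both. Those
that remain learnable in the limit are exactly the epiphanic ones that are not
contingent.

This also gives an answer to his question about forgetting. For very radical,
deep severe and moderate severe revision, erasing the old beliefs first is
avoidable at the cost of one variable. For severe revision, no number of
variables helps. Some changes always disturb an opinion on which the start and
the target agree.

Full plasticity over a finite alphabet is incompatible with believing the
revision and ignoring tautologies~\cite[Theorem~1]{Lib25}. That result stands.
In the limit, full plasticity is compatible with both principles and with
(C1)--(C4) and (P). A classical operator has it.

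The rearrangement theorem also shows a vulnerability. Whoever chooses the order
of the sentences chooses the limit, without adding, withholding or repeating
any of them. The universal sets found here are jointly inconsistent, and the
constructions use the variables that are not yet settled as working space. The
theorem therefore says nothing about truthful sources.

Some questions are left open. The exact sets of limit states that the other
seven mechanisms converge to are not determined. The constructions take
exponentially many clauses or more to settle $n$ variables, and no attempt is
made to optimize them. Initial states that depend on infinitely many variables
are not considered.

\appendix

\section{General results}
\label{section-general}

In all constructions, a \emph{new} variable is the first one that is outside
the given $X_n$ and has not been used yet.

Under (C1) and (R), the models that satisfy a whole sequence of revisions stay
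in front. What happens behind them can often be ignored.

\begin{lemma}
\label{lemma-front}
Let a mechanism satisfy (C1) and (R). Let $D'$ result from revising $D$ by
$A_1,\ldots,A_t$, whose conjunction $E$ is consistent.
\begin{enumerate}
\item In $D'$, the models of $E$ strictly precede all others, and compare among
themselves as in $D$.
\item If $B$ and $B'$ are each consistent with $E$, then $B\leq_{D'}B'$ if and
only if $B\wedge E\leq_D B'\wedge E$.
\item If $D$ is over $X_m$ and $E$ is consistent with every $m$-term, then
$D'|_m=D$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first claim is by induction on $t$. The last revision puts the models of
$A_t$ first and keeps their order. In that order, the ones that also satisfy
$A_1,\ldots,A_{t-1}$ come first and compare as in $D$.

The second claim follows because the minimal models of $B$ and $B'$ in $D'$
satisfy $E$. The third follows from the second: for every $m$-term $w$, the
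formulae $w$ and $w\wedge E$ are contained in the same class of $D$.
\end{proof}

Gradual changes can be concatenated without disturbing what is already settled.

\begin{theorem}
\label{theorem-gradual}
Every gradual set of mechanisms is fully plastic in the limit.
\end{theorem}

\begin{proof}
Let $\Gamma=(G_0,G_1,\ldots)$ be the target. Let $k_1,k_2,\ldots$ be any
sequence of natural numbers that tends to infinity.

The revisions come in phases $p=1,2,\ldots$. At the start of phase $p$, choose
$N_p\geq\max(1,k_p)$ such that the current state is over $X_{N_p}$. The state
$G_{k_p}$ is also over $X_{N_p}$. The phase is a gradual change over $X_{N_p}$
from the current state to $G_{k_p}$. At its end, the projection on $X_{k_p}$ is
$G_{k_p}$.

Fix $n$. For all large $p$, both $k_{p-1}$ and $k_p$ are at least $n$. The
start and the target of phase $p$ then have the same projection $G_n$ on $X_n$.
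They agree on all comparisons between formulae over $X_n$. Since the change is
gradual, all states of the phase have projection $G_n$.
\end{proof}

An enumeration of a set must also include the formulae that the gradual changes
have no use for. As in the rearrangement of a series, they are inserted one at
a time, at moments when they do little harm.

\begin{theorem}
\label{theorem-rearrangement}
Let a mechanism satisfy (C1) and (C4), produce $\min(A)$ as its first class,
and have a $d$-clausal gradual change for all $n$, $C$ and $G$. Let $S$ be a
set of consistent formulae that contains all clauses of at most $d$ literals.
Then $S$ is universal if and only if it is vanishing.

If $S$ is vanishing and the gradual changes depend only on $n$ and $G$, the
enumeration of $S$ can be chosen independently of the initial state.
\end{theorem}

\begin{proof}
If $S$ is not vanishing, some consistent $B$ is inconsistent with infinitely
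many of its members. After revising by any of them, the first class does not
meet $B$. Hence $\true<B$ holds infinitely often along every enumeration, and
the flat state is not a limit.

Let $S$ be vanishing, and list it as $A_1,A_2,\ldots$ without repetitions. Let
$k_p$ be the largest $k\leq p$ such that $A_p$ is consistent with every
$k$-term. It exists because $k=0$ qualifies. For each $k$, all but finitely
many $A_p$ are consistent with each of the $2^k$ many $k$-terms. Therefore,
$k_p$ tends to infinity.

Phase $p$ is as follows. Choose $N_p\geq p$ such that the initial state, all
revisions made so far and $A_p$ are over $X_{N_p}$. The current state is then
over $X_{N_p}$ for each of the eleven mechanisms; for any other mechanism,
increase $N_p$ until it is. Make a $d$-clausal gradual change over $X_{N_p}$
from the current state to $G_{k_p}$. Then revise by $A_p$, unless it has
already been used.

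The clauses of the gradual change are distinct members of $S$. Each depends on
a variable outside $X_{N_p}$, and so differs from $A_p$ and from all revisions
of the earlier phases. No formula is used twice, and $A_p$ is used by the end
of phase $p$. The sequence is an enumeration of $S$.

The revision by $A_p$ does not change the projection on $X_{k_p}$. To see this,
let $D$ be the state it is applied to, and $w$ a $k_p$-term. Since
$D|_{N_p}=G_{k_p}$, all $N_p$-terms that extend $w$ are tied in $D$. One of
them implies $A_p$, because $A_p$ is over $X_{N_p}$ and is consistent with $w$.
Therefore, some minimal model $I_w$ of $w$ satisfies $A_p$. By (C1) and (C4),
$I_w$ is still a minimal model of $w$ after the revision. By (C1), the models
$I_w$ compare among themselves as before. So do the $k_p$-terms.

Phase $p$ thus ends with projection $G_{k_p}$ on $X_{k_p}$, both before and
after $A_p$. Convergence follows as in Theorem~\ref{theorem-gradual}.

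For the last claim, a mechanism is understood to introduce no variables of its
own, like all eleven: revising a state over $X_N$ by a formula over $X_N$ gives
a state over $X_N$. Build the enumeration for the flat initial state, and apply
it to an arbitrary state over $X_r$. For $p\geq r$, the state at the start of
phase $p$ is over $X_{N_p}$ because $N_p\geq r$. The clauses of the phase
depend only on $N_p$ and $G_{k_p}$, so they are a gradual change from this
state as well. The argument above applies from phase $r$ on.
\end{proof}

Gradual changes need at least one additional variable, even between two states
that are not flat.

\begin{theorem}
\label{theorem-variable}
For every $n\geq2$ there are non-flat states $C$ and $G$ over $X_n$ such that
no combination of the eleven mechanisms has a gradual change from $C$ to $G$
whose formulae are all over $X_n$.
\end{theorem}

\begin{proof}
Let $w$ and $w'$ be distinct $n$-terms, $F=w\vee w'$, $C=[w,\neg w]$ and
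$G=[F,\neg F]$. Both states have $\true<\neg F$. Along such a gradual change
all states would be over $X_n$, and their first class would be $w$, $w'$ or
$F$.

Consider the first step that produces $F$ as the first class. For all eleven
mechanisms, either the result is flat or its first class is contained in a
class of the previous state. Hence $w$ and $w'$ are in the same class of the
previous state. One of them is in its first class, so both are. That class is
already $F$, a contradiction.
\end{proof}

A set of literals mentions $x_1$ at most twice. This is too little for any
mechanism that never reverses models on which the revision agrees.

\begin{theorem}
\label{theorem-literals}
Let a mechanism preserve $I\leq J$ whenever $I$ and $J$ both satisfy or both
falsify the revision, as is the case under (C1) and (C2). No set of literals is
universal for it.
\end{theorem}

\begin{proof}
For a model with finitely many true variables, let $h$ be the number of true
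variables other than $x_1$. Its weight is $2h$ if the value of $x_1$ equals $h$
modulo $2$, and $2h+1$ otherwise. Sorting the $n$-terms by the least weight of
their models defines a limit state $\Gamma$.

Consider an enumeration of a set of literals without repetitions. Let $D$ be a
state after which $x_1$ is never mentioned. Let $D$ be over $X_n$ with
$n\geq2$, and let $w=\neg x_2\wedge\cdots\wedge\neg x_n$. Each of $w\wedge x_1$
and $w\wedge\neg x_1$ is contained in a class of $D$. Choose
$l\in\{x_1,\neg x_1\}$ with $w\wedge l\leq_D w\wedge\neg l$.

Let $J$ be a model of $w\wedge\neg l$, and let $I$ differ from it only on
$x_1$. Then $I\leq J$ holds in $D$. It holds in all later states, since $I$ and
$J$ agree on all later revisions. Consequently, $B\wedge l\leq B\wedge\neg l$
holds in all later states, for both $B=w$ and $B=w\wedge x_{n+1}$.

In $\Gamma$, the formulae $w\wedge\neg x_1$ and $w\wedge x_1$ have weights $0$
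and $1$. The formulae $w\wedge x_{n+1}\wedge x_1$ and
$w\wedge x_{n+1}\wedge\neg x_1$ have weights $2$ and $3$. Whichever literal $l$
is, one of the two comparisons fails in $\Gamma$. The states do not converge to
it.
\end{proof}

The remaining negative results concern targets with many levels and many ties.

\begin{definition}
A limit state is rich if for all consistent formulae $B$ and $B'$ there are
consistent formulae $E\subseteq B$ and $E'\subseteq B'$ such that $B<E$ and
$E\equiv E'$.
\end{definition}

In a rich state, every consistent formula $B$ begins an infinite chain
$B<B_1<B_2<\cdots$ in which each formula implies the previous one.

The limit states form a compact space, whose basic open sets each fix one
projection $G_n$. A set is \emph{comeager} if it contains a countable
intersection of dense open sets.

\begin{lemma}
\label{lemma-rich}
The Hamming state is rich. The rich states are comeager.
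\end{lemma}

\begin{proof}
Let $B$ and $B'$ be over $X_n$. Take an $n$-term that implies $B$ and one that
implies $B'$. Conjoin each with further variables until it has $n+1$ positive
literals. The two results are tied in the Hamming state and strictly follow
$B$.

For fixed $B$ and $B'$, the set of limit states in which $E$ and $E'$ exist is
open, since each choice of $E$ and $E'$ is checked on one projection. It is
also dense. Given $G_n$, with $n$ large enough that $B$ and $B'$ are over
$X_n$, set $G_m=[G_n\cap\neg x_{n+1},\ x_{n+1}]$ for all $m>n$. Then
$E=B\wedge x_{n+1}$ and $E'=B'\wedge x_{n+1}$ are as required. The pairs $B,B'$
are countably many.
\end{proof}

\section{Very radical and deep severe revision}
\label{section-vrad}

These revisions prepare one spare class for each class of the target, behind
the current state. Implications then assign each term to its spare class. They
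only take effect when a switch variable is asserted. Long implications are
broken into short ones in the usual way~\cite{Tse68}.

\begin{lemma}
\label{lemma-vrad}
Very radical and deep severe revision have a $3$-clausal gradual change for all
$n$, $C$ and $G$. It depends only on $n$ and $G$.
\end{lemma}

\begin{proof}
Let $G=[G(0),\ldots,G(\omega)]$. Take new variables $z_0,\ldots,z_\omega$ and
$s$.

The first revisions are $\neg z_0,\ldots,\neg z_\omega$. Each meets the last
class of the state it is applied to, since that state does not depend on its
variable. On such revisions, deep severe and very radical revision coincide.
The result is
\[
D=[C\cap(\neg z_0\wedge\cdots\wedge\neg z_\omega),\ Z_0,\ldots,Z_\omega],
\qquad
Z_k=z_k\wedge\neg z_{k+1}\wedge\cdots\wedge\neg z_\omega .
\]

Consider each $n$-term $w=l_1\wedge\cdots\wedge l_n$ in turn, and let $G(k)$ be
its class. Take new variables $y_{w,1},\ldots,y_{w,n-1}$. Let $y_{w,0}$ stand
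for $s$ and $y_{w,n}$ for $z_k$. Revise by the clauses
\[
\neg y_{w,r-1}\vee\neg l_r\vee y_{w,r}
\qquad (r=1,\ldots,n).
\]
Let $H$ be the conjunction of these clauses over all $w$. The last revision is
$s$. All clauses are distinct and contain a new variable.

Every revision but the last is satisfied when all new variables are false,
whatever the values of $X_n$. By the third claim of Lemma~\ref{lemma-front},
the projection on $X_n$ is $C$ until the last step.

Let $v$ be an $n$-term in $G(k)$. The formula $v\wedge H\wedge s$ implies
$z_k$, so its models are in $Z_k\cup\cdots\cup Z_\omega$. One of them is in
$Z_k$: make $z_k$ the only true variable among $z_0,\ldots,z_\omega$, and for
$0<r<n$ make $y_{w,r}$ true exactly when $v$ and $w$ share their first $r$
literals. Hence $D$ orders the formulae $v\wedge H\wedge s$ as $G$ orders the
terms $v$. By the second claim of Lemma~\ref{lemma-front}, the final projection
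is $G$.
\end{proof}

Three literals are enough, and two are not.

\begin{theorem}
\label{theorem-vrad}
Very radical and deep severe revision are fully plastic in the limit. For each
of them, a set of consistent formulae containing all clauses of at most three
literals is universal if and only if it is vanishing, and the enumeration can
then be chosen independently of the initial state. No set of clauses of at most
two literals is universal, even if repetitions are allowed.
\end{theorem}

\begin{proof}
The positive claims follow from Lemma~\ref{lemma-vrad} and
Theorems~\ref{theorem-gradual} and~\ref{theorem-rearrangement}.

Call the sets $C({\leq}k)$ the spheres of $C$; they include $\true$. After a
very radical revision by $A$, every sphere is $\true$ or the intersection of an
old sphere with $A$. After a deep severe revision, every sphere is such an
intersection or an old sphere, because $A\subseteq C({\leq}\imax(A))$.

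Start from the flat state and revise by clauses of at most two literals. By
induction, every sphere is a conjunction of such clauses. In particular, the
first class is closed under taking the majority of three models, variable by
variable~\cite{Sch78}. If it has models that begin with $100$, $010$ and $001$,
it has one that begins with $000$. The projection on $X_3$ is therefore never
$[x_1\vee x_2\vee x_3,\ \neg x_1\wedge\neg x_2\wedge\neg x_3]$.
\end{proof}

\section{Moderate severe revision}
\label{section-msev}

Moderate severe revision merges the classes that precede the best models of the
revision. This computes a disjunction that clauses of two literals cannot
express. The next lemma uses it to make an arbitrary formula $T$ the first
class, but only under a condition $L$ that is not currently believed.

\begin{lemma}
\label{lemma-round}
Let $m\geq n\geq1$, and let $T$ be a consistent formula over $X_n$. There are a
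sequence of distinct clauses of at most two literals, each containing a
variable outside $X_m$, and a conjunction $L$ of two literals on distinct
variables outside $X_m$, with the following properties. When moderate severe
revision applies the sequence to any state $D$ over $X_m$:
\begin{enumerate}
\item all states along the way, including the last state $D'$, have projection
$D$ on $X_m$;
\item for consistent $B$ and $B'$ over $X_m$, the comparison
$B\wedge L\leq_{D'}B'\wedge L$ holds if and only if $B\leq B'$ holds in
$[T,\ D\setminus T]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $w_1,\ldots,w_r$ be the $n$-terms that imply $T$. Take variables
$g,y_1,\ldots,y_r,f,h$ outside $X_m$. The sequence has three parts.

The first part is $g,y_1,\ldots,y_r,f$. Each of these variables meets the first
class of the state it revises, so each step coincides with lexicographic
revision. The resulting state $D_1$ compares models first by $f$, then by
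$y_r,\ldots,y_1$, then by $g$, always with true before false, and finally by
$D$. The projection on $X_m$ remains $D$ by the third claim of
Lemma~\ref{lemma-front}.

The second part begins with the clauses
\[
\neg f\vee\neg y_k,\quad \neg h\vee\neg y_k\quad(k=1,\ldots,r),
\qquad \neg h\vee\neg f,\qquad \neg g\vee h .
\]
It continues with $\neg y_k\vee l$, for every $k$ and every literal $l$ of
$w_k$. Let $H$ be the conjunction of the second part, and $H'$ that of any of
its prefixes. Both are satisfied when $g$, $f$, $h$ and all $y_k$ are false.

The best value of $(f,y_r,\ldots,y_1,g)$ among the models of $v\wedge H'$ is
the same for all $m$-terms $v$. This is clear as long as $H'$ does not mention
$X_m$. Afterwards, $H'$ contains all displayed clauses. Making $f$ true then
forces $h$, $g$ and all $y_k$ to be false, and this satisfies $H$ whatever $v$
is. Hence $D_1$ orders the formulae $v\wedge H'$ as $D$ orders the terms $v$.
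The projection remains $D$ by the second claim of Lemma~\ref{lemma-front}.

Let $D_2$ be the state after the second part. By the first claim of
Lemma~\ref{lemma-front}, it begins with the models of $H$, ordered as in $D_1$.
They form three consecutive blocks of classes:
\begin{eqnarray*}
K_1 &=& H\wedge(f\vee y_1\vee\cdots\vee y_r),\\
K_2 &=& \neg f\wedge\neg y_1\wedge\cdots\wedge\neg y_r\wedge g\wedge h,\\
K_3 &=& \neg f\wedge\neg y_1\wedge\cdots\wedge\neg y_r\wedge\neg g.
\end{eqnarray*}
The block $K_1$ implies $\neg h$. Each of $K_2$ and $K_3$ is ordered as $D$.

The third part is the single revision $h$. The first class of $D_2$ that meets
$h$ is $K_2\cap D(0)$, and it is contained in $h$. The classes before it make
up $K_1$. The revision therefore merges exactly $K_1$:
\[
D'=[D_2\cap h,\ \ K_1,\ \ D\cap(K_3\wedge\neg h),\ \
D_2\cap(\neg H\wedge\neg h)].
\]
This state begins with $K_2$, which is ordered as $D$ and is consistent with
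every $m$-term. Its projection is $D$. This completes the first claim.

Let $L=\neg f\wedge\neg h$, and let $v$ be an $m$-term. If $v$ implies $T$, it
implies some $w_k$. Then $v\wedge L$ meets the single class $K_1$: make $y_k$
true, and $g$, $f$, $h$ and the other $y$ variables false. If $v$ implies
$\neg T$, then $v\wedge L$ does not meet $K_1$, because $H\wedge y_k$ implies
$w_k$. Its minimal models are then in $K_3\wedge\neg h$, which is ordered as
$D$. The second claim thus holds for $m$-terms. It extends to their
disjunctions, since a disjunction is tied with its best disjunct.
\end{proof}

The target is assembled under these conditions from its last class to its
first. A switch then asserts all conditions at once.

\begin{lemma}
\label{lemma-msev}
Moderate severe revision has a $2$-clausal gradual change for all $n$, $C$ and
$G$. It depends only on $n$ and $G$.
\end{lemma}

\begin{proof}
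Apply Lemma~\ref{lemma-round} with $T=G(\omega),G(\omega-1),\ldots,G(0)$ in
turn. Each time, take $m\geq n$ large enough that $X_m$ contains all variables
used so far. The projection on $X_n$ is $C$ throughout.

Let $L_k$ be the conjunction of the conditions obtained for
$G(\omega),\ldots,G(k)$, and $L_{\omega+1}=\true$. After the round for $G(k)$,
the formulae $w\wedge L_k$ are ordered as the $n$-terms $w$ are in
\[
[G(k),\ldots,G(\omega),\ C\setminus(G(k)\cup\cdots\cup G(\omega))].
\]
This holds initially, for $k=\omega+1$. For the induction step, apply the
second claim of Lemma~\ref{lemma-round} to the formulae $w\wedge L_{k+1}$. Each
is contained in $G(k)$ or disjoint from it. Those contained become tied and
first. The others keep their order.

Let $D$ be the state after the last round. It orders the formulae $w\wedge L_0$
as $G$ orders the terms $w$. Take a new variable $s$, and revise by
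$\neg s\vee l$ for every literal $l$ of $L_0$. These clauses are satisfied when
$s$ is false, so the projection is still $C$ by the third claim of
Lemma~\ref{lemma-front}.

Finally, revise by $s$. The conjunction of the revisions applied to $D$ is
$s\wedge L_0$, and $D$ does not depend on $s$. The final projection is $G$ by
the second claim of Lemma~\ref{lemma-front}.

The clauses are distinct: they are distinct within each round and within the
switch, and each contains a variable that no earlier round uses.
\end{proof}

\begin{theorem}
\label{theorem-msev}
Moderate severe revision is fully plastic in the limit. A set of consistent
formulae containing all clauses of at most two literals is universal for it if
and only if it is vanishing, and the enumeration can then be chosen
independently of the initial state. No set of literals is universal for it.
\end{theorem}

\begin{proof}
The positive claims follow from Lemma~\ref{lemma-msev} and
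Theorems~\ref{theorem-gradual} and~\ref{theorem-rearrangement}. The mechanism
keeps the order within $A$ and only merges consecutive classes within $\neg A$.
Theorem~\ref{theorem-literals} gives the last claim.
\end{proof}

\section{Darwiche--Pearl revision}
\label{section-dp}

This revision moves a model down by at most one class at a time. Instead of
being switched off at once, the old state fades out. The target is encoded by
penalties on clauses of two literals. The encoding of a term is a known device
for making Boolean optimization problems quadratic~\cite{FD05}.

\begin{lemma}
\label{lemma-dp}
Darwiche--Pearl revision has a $2$-clausal gradual change for all $n$, $C$ and
$G$.
\end{lemma}

\begin{proof}
The sequence is first constructed as if empty classes were not deleted. The
last part of the proof removes this assumption.

\emph{Costs.}
A ranking $\rho$ maps models to natural numbers, depends on finitely many
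variables and takes the value $0$. The rank $\rho(B)$ of a consistent formula
is the least rank of its models. Revising by $A$ subtracts $\rho(A)$ from all
ranks, and then adds the penalty $\rho(A)+1$ to the models of $\neg A$. The
penalty is at least $1$. It is exactly $1$ if $A$ is a clause containing a
variable on which $\rho$ does not depend.

Let $\kappa$ and $\gamma$ give the index of the class of a model in $C$ and in
$G$. The initial ranking is $\kappa$. The cost of a model is its initial rank
plus the penalties of the revisions it has falsified so far. The cost of a
formula is the least cost of its models. At each moment, costs and ranks differ
by a constant and give the same comparisons.

Let $\omega$ be the last index of $G$. For every $n$-term $w$, let
\[
q(w)=\omega+\kappa(w)-\gamma(w)\geq0,
\]
and let $Q$ be the sum of all $q(w)$.

\emph{Building the target.}
Take a new variable $s$. For every $n$-term $w$, repeat the following $q(w)$
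times: take a new variable $y$, revise by $\neg s\vee\neg y$, and then by
$y\vee l$ for every literal $l$ of $w$. The first clause of each group has
penalty exactly $1$.

All these clauses are satisfied when $s$ is false and every $y$ is true.
Throughout this stage, every $n$-term $v$ has cost $\kappa(v)$, and so has
$v\wedge\neg s$. The projection on $X_n$ is $C$.

Under $v\wedge s$, the value of each $y$ can be optimized separately. A group
for $w=v$ contributes $0$, with $y$ false. A group for $w\neq v$ contributes
exactly $1$, since $y$ true costs $1$ and $y$ false costs at least $1$. At the
end of the stage, the cost of $v\wedge s$ is
\[
\kappa(v)+Q-q(v)=\gamma(v)+Q-\omega .
\]

\emph{Fading.}
Repeat the following $Q+1$ times: take a new variable $u$, revise by $s\vee u$
and then by $\neg u$. The first clause has penalty exactly $1$. By itself it
changes neither the cost of $v\wedge s$ nor that of $v\wedge\neg s$, since $u$
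can be true. The pair contributes $0$ if $s$ is true, with $u$ false. It
contributes exactly $1$ if $s$ is false, since $u$ false costs $1$ and $u$ true
costs at least $1$.

When $t$ pairs are complete, a consistent formula $B$ over $X_n$ therefore has
cost
\[
\min\{\kappa(B)+t,\ \gamma(B)+Q-\omega\}.
\]
If $B\leq B'$ holds in both $C$ and $G$, both arguments for $B$ are at most
those for $B'$, and so is their minimum. If $B<B'$ holds in both, the minimum
is strictly smaller. For $t=Q+1$ the minimum is the second argument, because
$\gamma(B)\leq\omega$. The final projection is $G$, and the change is gradual.

\emph{Avoiding empty classes.}
Let $\rho_0=\kappa,\rho_1,\rho_2,\ldots$ be the finitely many rankings above,
and $R$ the largest value that any of them takes. Take $R$ further variables
$p_1,\ldots,p_R$, and put the revisions $p_1,\ldots,p_R$ before the whole
sequence.

After $j$ of them, the ranking is $\kappa$ plus the number of false variables
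among $p_1,\ldots,p_j$. Its values are an interval of integers, as are those of
$\kappa$. Let $\pi$ be the number of false variables among $p_1,\ldots,p_R$.
Neither the later revisions $A$ nor the rankings $\rho_t$ depend on these
variables, so $(\rho_t+\pi)(A)=\rho_t(A)$. By induction, the later rankings are
$\rho_t+\pi$.

The values of $\rho_t+\pi$ are the union of the intervals $\{a,\ldots,a+R\}$
over the values $a$ of $\rho_t$. This union is an interval, since all these $a$
are at most $R$ and one is $0$. No ranking along the sequence has a gap. Each
is therefore the class index of the state that Darwiche--Pearl revision
produces. The additional variables do not change the rank of any formula over
$X_n$, so the change is still gradual.

All clauses are distinct, have at most two literals and contain a new variable.
\end{proof}

\begin{theorem}
\label{theorem-dp}
Darwiche--Pearl revision is fully plastic in the limit. A set of consistent
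formulae containing all clauses of at most two literals is universal for it if
and only if it is vanishing. No set of literals is universal for it.
\end{theorem}

\begin{proof}
The mechanism satisfies (C1), (C2) and (C4) and puts $\min(A)$ first. The
claims follow from Lemma~\ref{lemma-dp} and Theorems~\ref{theorem-gradual},
\ref{theorem-rearrangement} and~\ref{theorem-literals}.
\end{proof}

\section{The other seven revisions}
\label{section-others}

Six mechanisms cannot create ties beyond the second class. Once a formula has
settled below that class, its models are never tied with anything new. This
extends to the limit the observation of~\cite{Lib25} that revisions that only
split classes cannot equate models.

\begin{theorem}
\label{theorem-ties}
No sequence of natural, lexicographic, restrained, severe, plain severe and
full meet revisions converges from a doxastic state to a rich limit state.
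\end{theorem}

\begin{proof}
For each of these mechanisms, every class of index at least $2$ of the revised
state is contained in a class of the previous state. The first three only split
classes. Severe and plain severe revision only merge classes into index $1$.
Full meet revision produces at most two classes.

Suppose that $C_0,C_1,\ldots$ converge to a rich state $\Gamma$. There are
consistent formulae with $\true<V<U$ in $\Gamma$. The same comparisons hold in
$C_t$ for all $t$ from some $t_0$ on. In these states, every class that meets
$U$ has index at least $2$.

For $t\geq t_0$, a class of $C_{t+1}$ that meets $U$ is thus contained in a
class of $C_t$, which also meets $U$. By induction, it is contained in a class
of $C_{t_0}$ that meets $U$. It is therefore disjoint from the formula
$F=C_{t_0}(0)$.

Since $\Gamma$ is rich, it ties some consistent $E\subseteq F$ with some
consistent $E'\subseteq U$. So does $C_t$ for all large $t$. The class of their
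minimal models meets both $F$ and $U$, a contradiction.
\end{proof}

Radical revision does create ties in the last class. It fails for another
reason, shared by four of the mechanisms above: it cannot keep increasing the
number of levels within a disbelieved formula.

\begin{theorem}
\label{theorem-levels}
No sequence of radical, natural, severe, plain severe and full meet revisions
converges from a doxastic state to a rich limit state.
\end{theorem}

\begin{proof}
Suppose that $C_0,C_1,\ldots$ converge to a rich state $\Gamma$. Take a
consistent $U$ with $\true<U$ in $\Gamma$. From some $t_0$ on, the first class
of $C_t$ does not meet $U$. In particular, $C_t$ is not flat. Let $a_t$ be the
number of classes of $C_t$, other than the last, that meet $U$. The claim is
that $a_{t+1}\leq a_t$ for $t\geq t_0$.

If the step is a radical revision, $Z$ is the last class of $C_t$. Every class
of $C_{t+1}$ but the last is then contained in a class of $C_t$ other than the
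last, and distinct classes are contained in distinct classes. The claim
follows.

For the other four mechanisms, the new first class is $\min(A)$, which
therefore does not meet $U$. By their definitions, they preserve $I\leq J$ for
all models $I$ and $J$ outside $\min(A)$. Models of $U$ that are in the same
class stay in the same class. Those in the last class stay in the last class.
The claim follows again.

Hence $U$ meets at most $a_{t_0}+1$ classes of $C_t$ for every $t\geq t_0$. But
$\Gamma$ has a strictly increasing chain of $a_{t_0}+2$ consistent formulae
that imply $U$. For large $t$ this is also a strictly increasing chain in
$C_t$, a contradiction.
\end{proof}

\section{Combinations of revisions}
\label{section-combinations}

Every combination not excluded by the last two theorems is gradual. With
unrestricted formulae, one additional variable $z$ is enough. The current state
is kept on $\neg z$ while the target is built behind it on $z$, as shown in
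Figure~\ref{figure-buffer}. The middle stage is the class-by-class construction
that Liberatore~\cite{Lib25} gave for very radical revision.

\begin{figure}[ht]
\centering
$\begin{array}{|c|}\hline C(0)\\\hline C(1)\\\hline\end{array}
\ \Rightarrow\
\begin{array}{|c|}\hline C(0)\cap\neg z\\\hline C(1)\cap\neg z\\\hline
z\\\hline\end{array}
\ \Rightarrow\
\begin{array}{|c|}\hline C(0)\cap\neg z\\\hline C(1)\cap\neg z\\\hline
G(0)\cap z\\\hline G(1)\cap z\\\hline\end{array}
\ \Rightarrow\
\begin{array}{|c|}\hline G(0)\cap z\\\hline G(1)\cap z\\\hline
\neg z\\\hline\end{array}$
\caption{A gradual change by very radical revision}
\label{figure-buffer}
\end{figure}

\begin{lemma}
\label{lemma-one}
Let a set of mechanisms contain very radical, deep severe or moderate severe
revision, or radical revision together with lexicographic or restrained
revision. For all $n$, $C$ and $G$ it has a gradual change whose formulae are
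over $X_{n+1}$. If $G$ has $m$ classes, the change has at most $m+2$ revisions.
\end{lemma}

\begin{proof}
Let $z=x_{n+1}$ and $G=[G(0),\ldots,G(\omega)]$. For $k=0,\ldots,\omega$, let
\[
D_k=[C\cap\neg z,\ G(0)\cap z,\ldots,G(k-1)\cap z,\
(G(k)\cup\cdots\cup G(\omega))\cap z].
\]
All these states have projection $C$ on $X_n$.

The state $D_0=[C\cap\neg z,\ z]$ is reached in at most two steps.
\begin{itemize}
\item Very radical and deep severe revision reach it by revising by $\neg z$.
\item Moderate severe revision by $z$ gives $[C\cap z,\ C\cap\neg z]$. Revising
this state by $\neg z$ merges all models of $z$ and gives $D_0$.
\item Lexicographic or restrained revision by $\neg z$ gives a non-flat state
that orders the models of $\neg z$ as $C$ and whose last class is contained in
$z$. Radical revision by $\neg z$ then gives $D_0$.
\end{itemize}
The intermediate states have projection $C$.

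For $k<\omega$, revise $D_k$ by $\neg z\vee G(0)\vee\cdots\vee G(k)$. This
formula contains all classes of $D_k$ but the last, and meets the last in
$G(k)\cap z$. Very radical, deep severe, moderate severe, lexicographic and
restrained revision all just split the last class, and give $D_{k+1}$.

Finally, revise $D_\omega=[C\cap\neg z,\ G\cap z]$ by $z$. For very radical,
deep severe and moderate severe revision, the projection is $G$ by the second
claim of Lemma~\ref{lemma-front}. Radical revision gives
\[
[G(0)\cap z,\ldots,G(\omega-1)\cap z,\ \neg z\cup(G(\omega)\cap z)],
\]
whose projection is also $G$. The revisions are at most $2+\omega+1=m+2$.
\end{proof}

\begin{theorem}
\label{theorem-combinations}
For every non-empty set $M$ of the ten mechanisms of~\cite{Lib25}, the
following are equivalent:
\begin{enumerate}
\item $M$ contains very radical, deep severe or moderate severe revision, or
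radical revision together with lexicographic or restrained revision;
\item $M$ is gradual using one additional variable;
\item $M$ is gradual;
\item $M$ is fully plastic in the limit;
\item $M$ is learnable in the limit;
\item some sequence of revisions by $M$ converges from some doxastic state to
some rich limit state.
\end{enumerate}
\end{theorem}

\begin{proof}
The first condition implies the second by Lemma~\ref{lemma-one}. The second
implies the third. The third implies the fourth by
Theorem~\ref{theorem-gradual}, and the fourth implies the fifth. The fifth
implies the sixth because the Hamming state is rich by Lemma~\ref{lemma-rich}.

Suppose that the first condition fails. If $M$ does not contain radical
revision, all its members are among those of Theorem~\ref{theorem-ties}. If it
does, it contains neither lexicographic nor restrained revision, and all its
members are among those of Theorem~\ref{theorem-levels}. In both cases, the
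sixth condition fails.
\end{proof}

\end{document}
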